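# Universally consistent spectral estimation of conditional expectation operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which eigenvalues of the transition operator $P$ of a stationary ergodic Markov chain can be learned from one trajectory when nothing else is known. We construct a single kernel-based estimator that almost surely recovers all eigenvalues in the unbounded component of the complement of the essential spectrum. It finds their algebraic multiplicities and eigenfunctions, and it produces no spurious eigenvalues in that component. No compactness, reversibility, smoothness or mixing rate is assumed. Ordinary kernel extended dynamic mode decomposition has the same property outside the convex hull of zero and the essential numerical range. Neither region can be enlarged in general, whatever estimator is used. If the essential spectral radius is less than a known $a<1$, a simple eigenvalue $z$ with $|z|>a$ can be estimated at the rate $n^{-\frac12(1-\log|z|/\log a)}$ up to logarithms, still without smoothness assumptions. This exponent is optimal.

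## 1. Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic Markov chain with marginal law $\pi$ on a second countable locally compact Hausdorff space $E$. Its transition operator is the conditional expectation operator
$$[Pf](x):=\mathbb E[f(X_1)\mid X_0=x],$$
a contraction on the complex space $L^2(\pi)$. We observe a finite piece of one trajectory and wish to estimate the eigenvalues and eigenfunctions of $P$.

### Scope of this work

Mollenhauer and Koltai [20] showed that, under minimal assumptions, $P$ can be approximated in operator norm once its domain is restricted to a reproducing kernel Hilbert space (RKHS). They suggested that this might give kernel extended dynamic mode decomposition (kernel EDMD) better spectral convergence than projection methods. They left open the spectral analysis of the estimator and its dependence on the ergodic properties of the process. They also pointed out that the eigenfunctions of $P$ are not known to lie in the RKHS.

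We answer the spectral question at the same level of generality. We determine a region in which kernel EDMD always converges and a larger region that can be reached with longer time lags. We then show that no method works beyond it for all chains. The eigenfunctions need not belong to the RKHS.

**Example 1.1** (Noncompact transition operators). Suppose that a chain on a continuous state space has a positive probability of rejecting a move, or of moving deterministically between two observations. Its transition operator is then typically not compact. Without detailed balance, it is not self-adjoint either. Nonreversible Metropolis samplers and piecewise deterministic processes have both features. Their slow relaxation is described by the eigenvalues whose modulus exceeds the essential spectral radius. Our estimator recovers all of these.

### Structure of this paper

Section 2 discusses earlier work and Section 3 states the results. Section 4 fixes the assumptions and notation. Section 5 contains the main probabilistic argument, and Section 6 derives spectral convergence from it. Rates are proved in Section 7 and lower bounds in Section 8. Section 9 lists remaining questions.

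## 2. Related work

Kernel EDMD was introduced in [28] and connected to conditional mean embeddings in [14]. For EDMD with a growing dictionary, Korda and Mezić [15] proved strong operator convergence, which does not exclude spurious eigenvalues.

Existing statistical guarantees for spectra use additional structure. Fukumizu, Bach and Gretton [8] treat compact operators and independent data. Kostic et al. [16] obtain rates for compact self-adjoint operators under regularity conditions. Webber et al. [26] analyze reversible processes. Tang [25] proves convergence outside a disc for a smoothed estimator of deterministic systems with an attracting equilibrium. Residual methods [5, 11] control spectral pollution through approximations of $\|(P-z)f\|$ or of its adjoint counterpart. For a general stochastic system, this quantity is not a lagged covariance of $f$. Impossibility results for deterministic systems appear in [6].

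Several of our ingredients have precedents.

- Pollution for exact projection methods is confined to the essential numerical range; see [3] and its references. Recovering a polynomial hull from polynomials of an operator is the idea behind Nevanlinna's polynomial numerical hulls [21].
- Kostic, Lounici and Pontil [17] estimate functions of a transfer operator by combining time lags. Our operators $A_n[q]$ are of this kind.
- Lemma 6.1 is a version of the classical theory of regular convergence [4], for varying Hilbert spaces as in [18].
- The estimator of Section 7 is a kernel version of the matrix pencil method [12]. Related uses of long lags in molecular kinetics appear in [23].
- Bounding a Dirichlet form by an entropy is familiar from [9]. Guarantees without mixing rates are known for prediction and estimation of finite chains [10, 2].
- Our lower bounds use randomized and diagonal constructions in the tradition of [7, 1].

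The main new step is Proposition 5.3. It transfers a bound on the essential spectrum to the empirical operators, although ergodic averages may converge arbitrarily slowly.

## 3. Main results

Let $\mathscr H$ be an RKHS with a bounded kernel and feature map $\varphi$, and assume that it is dense in $L^2(\pi)$. Choose deterministic regularization parameters with
$$\lambda_n\to0,\qquad n\lambda_n/\log n\to\infty. \tag{3.1}$$
For a lag $j\ge0$, define
$$\widehat C_j:=\frac1n\sum_{t=1}^n\varphi(X_t)\otimes\varphi(X_{t+j}),\qquad A_n^{(j)}:=(\widehat C_0+\lambda_n)^{-1}\widehat C_j .$$
The operator $A_n^{(1)}$ is the estimator of [20], that is, kernel EDMD.

We write $\sigma_{\rm ess}(P)$ for the Fredholm essential spectrum and $r_{\rm ess}(P)$ for its radius. Two sets govern our results:

- $\Omega(P)$ is the unbounded component of $\mathbb C\setminus\sigma_{\rm ess}(P)$.
- $W(P)$ is the convex hull of zero and the essential numerical range of $P$; see (4.2).

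We have $\mathbb C\setminus W(P)\subset\Omega(P)$. In $\Omega(P)$, the spectrum consists of isolated eigenvalues of finite algebraic multiplicity.

We say that finitely supported measures $\nu_n$ *recover the spectrum* in an open set $U\subset\Omega(P)$ if the following two conditions hold.

1. For every compact $K\subset U\setminus\sigma(P)$, we have $\nu_n(K)=0$ for all large $n$.
2. If a closed disc $D\subset U$ meets $\sigma(P)$ exactly in its centre $z$, then $\nu_n(D)$ tends to the algebraic multiplicity of $z$.

Estimated eigenfunctions are normalized in the empirical norm (4.3). We call them *consistent* in $U$ if every sequence of estimated eigenpairs $(z_n,f_n)$ with $z_n\to z\in U$ has a subsequence along which $f_n$ converges in $\pi$-measure to some $f$ with $Pf=zf$ and $\|f\|_{L^2(\pi)}=1$.

**Theorem 3.1** (Universal spectral consistency). *There is an estimator, computed from the Gram matrix of $X_1,\dots,X_{2n}$, which returns finitely many weighted eigenpairs and has the following property. For every stationary ergodic chain, almost surely, its weighted eigenvalues recover the spectrum in $\Omega(P)$ and its eigenfunctions are consistent there.*

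The estimator is not told what $\Omega(P)$ is. It recovers every eigenvalue with $|z|>r_{\rm ess}(P)$, and hence every nonzero eigenvalue if some power of $P$ is compact. If $\sigma_{\rm ess}(P)$ does not separate the plane, it recovers the entire discrete spectrum.

**Theorem 3.2** (Kernel EDMD). *For every stationary ergodic chain, almost surely, the nonzero eigenvalues of $A_n^{(1)}$, counted with algebraic multiplicity, recover the spectrum in $\mathbb C\setminus W(P)$. Its eigenfunctions are consistent there.*

The next result concerns arbitrary estimators $\widehat\Sigma_n$ whose values are closed subsets of $\mathbb C$. We require only that $\operatorname{dist}(z,\widehat\Sigma_n)$ be a measurable function of the data. Such an estimator *detects* $z$ if this distance tends to zero in probability.

**Theorem 3.3** (Unavoidable pollution). *Let $E$ be uncountable and $0<a<1$.*

*(i) Suppose that an estimator based on $X_1,\dots,X_n$ detects all nonzero eigenvalues of every ergodic chain whose operator is normal and has finite rank. Then there is a uniformly ergodic chain with normal $P$ and $\sigma(P)=\{1\}\cup\{|z|=a\}$ such that, almost surely,*
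$$\liminf_{n\to\infty}\operatorname{dist}(z,\widehat\Sigma_n)=0\qquad\text{for all }|z|\le a .$$

*(ii) Suppose that an estimator based on $n$ independent copies of $(X_0,X_1)$ detects all nonzero eigenvalues of every reversible ergodic chain of finite rank. Then there is a reversible, uniformly ergodic chain with $\sigma(P)=\{1,a,-a\}$ for which the same conclusion holds for all $z\in[-a,a]$.*

In (i), the polluted disc equals both $W(P)$ and $\mathbb C\setminus\Omega(P)$. In this sense Theorems 3.1 and 3.2 are both sharp. By (ii), Theorem 3.1 has no analogue for independent pairs.

Longer lags also give polynomial rates. For $a<|z|\le1$, put
$$\gamma_a(z):=\frac12\Big(1-\frac{\log|z|}{\log a}\Big).$$

**Theorem 3.4** (Optimal rates without smoothness). *Let $0<a<1$.*

*(i) There is an estimator, depending on $a$, with the following property for every stationary ergodic chain with $r_{\rm ess}(P)<a$. With probability tending to one, its outputs can be matched bijectively with the eigenvalues of modulus greater than $a$, counted with multiplicity, so that*
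$$|\hat z-z|\le(\log n)^C\,n^{-\gamma_a(z)/d(z)} .$$
*Here $d(z)$ is the size of the largest Jordan block at $z$, and $C$ does not depend on $n$.*

*(ii) Let $E$ be uncountable, let $I\subset(a,1)$ be an open interval, and let $\hat z_n$ be any measurable functions of $X_1,\dots,X_n$. There is an ergodic chain with $r_{\rm ess}(P)\le a$, whose spectrum in $\{|w|>a\}$ consists of $1$ and a simple eigenvalue $z\in I$, such that*
$$\limsup_{n\to\infty}\mathbb P\big(|\hat z_n-z|>n^{-\gamma}\big)\ge\tfrac12\qquad\text{for every }\gamma>\gamma_a(z).$$

**Remark 3.5.** Since $\gamma_a(z)$ is continuous in $a$, part (ii) shows that the exponent in (i) is optimal for simple eigenvalues. It depends neither on the kernel nor on the dimension of $E$. The lower bound holds for one fixed chain, not only for a worst case that changes with $n$.

## 4. Preliminaries and assumptions

### 4.1. Assumptions

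Inner products are linear in the first argument, and $(g\otimes h)f=\langle f,h\rangle g$. The subscript $\pi$ refers to $L^2(\pi)$, also for vector-valued functions, on which $P$ acts componentwise. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\pi(h):=\int h\,d\pi$ and $\hat\pi_n(h):=\frac1n\sum_{t=1}^nh(X_t)$.

**Assumption 1** (Kernel). The kernel $k$ is real and measurable with $k(x,x)\le1$. Its complexified RKHS $\mathscr H$ is separable and dense in $L^2(\pi)$.

**Assumption 2** (Data). The chain is stationary and ergodic, and (3.1) holds.

Gaussian and Laplacian kernels on $\mathbb R^d$ satisfy Assumption 1 for every $\pi$. Ergodicity means that the only solutions of $Pf=f$ in $L^2(\pi)$ are the constants.

### 4.2. Essential spectrum and half-planes

For a polynomial $q(z)=\sum_jq_jz^j$, set
$$B:=\operatorname{Re}q(P)=\tfrac12\big(q(P)+q(P)^*\big),\qquad\omega=\omega(q):=\max\big(\{0\}\cup\sigma_{\rm ess}(B)\big).$$
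For every $\eta>0$ there is a finite-rank operator $F\ge0$ with $B\le\omega+\eta+F$. This has two consequences.

First, the spectrum of $q(P)$ in $\{\operatorname{Re}w>\omega\}$ is discrete, by the analytic Fredholm theorem.

Second, let $G_n\in L^2(\pi;\mathcal K_n)$ be a bounded sequence, where the $\mathcal K_n$ are Hilbert spaces. If $|\int\bar vG_n\,d\pi|\to0$ for all $v$ in a dense subset of $L^2(\pi)$, then
$$\limsup_n\big(\langle BG_n,G_n\rangle_\pi-\omega\|G_n\|_\pi^2\big)\le0. \tag{4.1}$$

With $q_\alpha(z):=\alpha z$, the set $W(P)$ is given by
$$W(P)=\{z:\operatorname{Re}(\alpha z)\le\omega(q_\alpha)\text{ for all }|\alpha|=1\}. \tag{4.2}$$
We use only this description.

### 4.3. Empirical inner products

Put $\Gamma_j(f,h):=\frac1n\sum_{t=1}^nf(X_{t+j})\overline{h(X_t)}$, and equip $\mathscr H$ with the inner product
$$\langle f,h\rangle_n:=\Gamma_0(f,h)+\lambda_n\langle f,h\rangle_{\mathscr H}. \tag{4.3}$$
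Then $\langle A_n^{(j)}f,h\rangle_n=\Gamma_j(f,h)$. We have $\|A_n^{(j)}\|_n\le1$ as soon as $j\le n\lambda_n$, because
$$\frac1n\sum_{t=1}^n|f(X_{t+j})|^2\le\Gamma_0(f,f)+\frac jn\|f\|_{\mathscr H}^2 .$$
We estimate $q(P)$ by
$$A_n[q]:=\sum_jq_jA_n^{(j)} .$$
This operator uses the observed longer lags and differs from $q(A_n^{(1)})$. Its adjoint and real part are taken with respect to (4.3).

### 4.4. Convergence along the sample

By Birkhoff's theorem and separability, almost surely $\langle f,h\rangle_n\to\langle f,h\rangle_\pi$ for all $f,h\in\mathscr H$. Fix such a trajectory, and let $f_n\in\mathscr H$ and $f\in L^2(\pi)$.

- We say that $f_n\to f$ *strongly* if for every $\eta>0$ there is $h\in\mathscr H$ with $\|f-h\|_\pi<\eta$ and $\limsup\|f_n-h\|_n<\eta$.
- We say that $f_n\to f$ *weakly* if $\|f_n\|_n$ is bounded and $\langle f_n,h\rangle_n\to\langle f,h\rangle_\pi$ for all $h\in\mathscr H$.

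The index may run through a subsequence. The usual rules follow by approximation and diagonal arguments [18]. Bounded sequences have weakly convergent subsequences. Strong convergence implies weak convergence. Inner products converge when one factor converges strongly and the other weakly.

Every $f$ is the strong limit of a sequence $h_n$ that also converges to $f$ in $L^2(\pi)$, obtained by moving slowly along any approximating sequence. If also $f_n\to f$ strongly, then $\|f_n-h_n\|_n\to0$.

**Lemma 4.1.** *Almost surely, for all $q$, strong convergence $f_n\to f$ implies that $A_n[q]f_n\to q(P)f$ and $A_n[q]^*f_n\to q(P)^*f$ strongly.*

*Proof.* By linearity and uniform boundedness, it suffices to treat one lag $j$ and a constant sequence $f$ from a countable dense subset of $\mathscr H$. Put $D_t:=(f(X_{t+j})-P^jf(X_t))\varphi(X_t)$. For $h\in\mathscr H$, testing against unit vectors gives
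$$\|A_n^{(j)}f-h\|_n\le\lambda_n^{-1/2}\Big\|\frac1n\sum_{t=1}^nD_t\Big\|_{\mathscr H}+\hat\pi_n(|P^jf-h|^2)^{1/2}+\lambda_n^{1/2}\|h\|_{\mathscr H}.$$
For $j=0$ the first term vanishes. For $j\ge1$, the $D_t$ are bounded martingale differences along each residue class modulo $j$.

By [22, Theorem 3.5], a sum of $m$ Hilbert-valued martingale differences bounded by $c$ has norm at least $s$ with probability at most $2e^{-s^2/(2mc^2)}$. The first term is therefore almost surely $O(\sqrt{\log n/(n\lambda_n)})$. Hence the right-hand side tends to $\|P^jf-h\|_\pi$, which proves the first claim.

For the adjoint, $\langle A_n^{(j)*}f,h\rangle_n$ differs from $\frac1n\sum_{t=1}^nf(X_{t-j})\overline{h(X_t)}$ by at most $2j\|f\|_{\mathscr H}\|h\|_n/(n\sqrt{\lambda_n})$. The same argument now applies to the reversed chain, whose operator is $P^*$. ∎

## 5. Empirical operators without mixing rates

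A spurious eigenfunction depends on the data and converges weakly to zero. Without a mixing rate, we cannot compare its empirical correlations with its true correlations. We compare them with the true correlations of a different, vector-valued function.

### 5.1. Localization

Write $\mathcal D(y):=\mathbb E|y(X_1)-y(X_0)|^2$, using the Hilbert–Schmidt norm for matrix-valued $y$. Let $\mathbb E_{\mathcal A}$ denote expectation conditional on an event $\mathcal A$.

**Lemma 5.1** (Localization). *Let $n\ge2$, $\mathbb P(\mathcal A)\ge n^{-2}$, $\epsilon\ge1/n$ and $\ell:=\log(1+n^3)$. Let $\xi$ be a random vector in the unit ball of a finite-dimensional Hilbert space $\mathcal K$, depending arbitrarily on the trajectory. For $g:E\to\mathcal K$, put $g_\xi(x):=\langle g(x),\xi\rangle$.*

*There is a bounded, measurable, nonrandom field of self-adjoint operators $u(x)\ge\sqrt\epsilon$ on $\mathcal K$ such that, for all bounded measurable $g,h$,*
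$$\langle ug,uh\rangle_\pi=\mathbb E_{\mathcal A}\Gamma_0(g_\xi,h_\xi)+\epsilon\langle g,h\rangle_\pi, \tag{5.1}$$
$$\mathcal D(u)\le16\ell/n. \tag{5.2}$$
*If moreover $|g|\le1$, $0\le j\le n$ and $\kappa:=\sqrt{j\ell/n}$, then*
$$\big|\mathbb E_{\mathcal A}\Gamma_j(g_\xi,g_\xi)-\langle P^j(ug),ug\rangle_\pi\big|\le\epsilon+4\kappa\|ug\|_\pi+3\kappa^2. \tag{5.3}$$

The constants depend neither on the chain nor on $\dim\mathcal K$.

*Proof.* Define
$$R:=\frac{\mathbf 1_{\mathcal A}}{\mathbb P(\mathcal A)}\,\xi\otimes\xi+\epsilon,\qquad r_t(x):=\mathbb E[R\mid X_t=x],\qquad\rho:=\frac1n\sum_{t=1}^nr_t,\qquad u:=\rho^{1/2}.$$
Identity (5.1) follows from stationarity. It also gives (5.3) for $j=0$, so let $j\ge1$.

*Step 1: an entropy bound.* For positive matrices, put $\Delta(M,N):=\|M^{1/2}-N^{1/2}\|_2^2$. This function is jointly convex, because $\operatorname{tr}M^{1/2}N^{1/2}$ is jointly concave [19].

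Let $\phi(s):=s\log(s/\epsilon)-s+\epsilon\ge0$. For $s,s'>0$,
$$\phi(s)-\phi(s')-\phi'(s')(s-s')=s\log(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2 .$$
Apply this to the eigenvalues of $M$ and $N$, and sum with the squared overlaps of their eigenvectors as weights. The result is
$$\operatorname{tr}\phi(M)-\operatorname{tr}\phi(N)-\operatorname{tr}[\phi'(N)(M-N)]\ge\Delta(M,N). \tag{5.4}$$

Let $R_t:=\mathbb E[R\mid X_s,\ s\le t]$ and $e_t:=\mathbb E\operatorname{tr}\phi(R_t)$. All eigenvalues of $R$ equal $\epsilon$, except for one eigenvalue $\epsilon+Z$ with $0\le Z\le n^2$ and $\mathbb EZ\le1$. Since $\phi(\epsilon+Z)\le Z\log(1+Z/\epsilon)\le Z\ell$, Jensen's inequality gives $0\le e_t\le\ell$.

For $(M,N)=(R_{t+j},R_t)$, the linear term in (5.4) has mean zero. Consequently,
$$\sum_{t=1}^n\mathbb E\Delta(R_{t+j},R_t)\le\sum_{t=1}^n(e_{t+j}-e_t)\le j\ell .$$

*Step 2: the Markov property.* Let $\pi_j$ be the law of $(X_0,X_j)$, and set
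$$D(x,y):=\frac1n\sum_{t=1}^n\mathbb E[R\mid X_t=x,\ X_{t+j}=y].$$
The Markov property gives $\mathbb E[R_t\mid X_t,X_{t+j}]=r_t(X_t)$. We use convexity of $\Delta$ first to condition on $(X_t,X_{t+j})$ and then to average over $t$. This yields
$$\int\Delta(D(x,y),\rho(x))\,d\pi_j\le\kappa^2 .$$
The reversed chain gives the same bound with $\rho(x)$ replaced by $\rho'(y)$, where $\rho':=\frac1n\sum_{t=1}^nr_{t+j}$.

The averages $\rho$ and $\rho'$ differ in only $j$ terms. For $M,N\ge\epsilon$, the matrices $M^{1/2}-\sqrt\epsilon$ and $N^{1/2}-\sqrt\epsilon$ are positive semidefinite, so $\Delta(M,N)\le\operatorname{tr}(M-\epsilon)+\operatorname{tr}(N-\epsilon)$. Convexity therefore gives $\int\Delta(\rho,\rho')\,d\pi\le2j/n\le2\kappa^2$. Using the Hilbert–Schmidt norm pointwise, we conclude that
$$\|D^{1/2}-u(x)\|_{L^2(\pi_j)}\le\kappa,\qquad\|D^{1/2}-u(y)\|_{L^2(\pi_j)}\le3\kappa. \tag{5.5}$$

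*Step 3: conclusion.* For $j=1$, (5.5) gives (5.2). Furthermore, $\mathbb E_{\mathcal A}\Gamma_j(g_\xi,g_\xi)$ is within $\epsilon$ of
$$\int\langle D^{1/2}g(y),D^{1/2}g(x)\rangle\,d\pi_j .$$
Replace the first $D^{1/2}$ by $u(y)$ and the second by $u(x)$. Then (5.5) and the Cauchy–Schwarz inequality give (5.3). ∎

### 5.2. Discrete spectrum makes the localization nearly constant

We next show that an eigenvalue of $B$ above $\omega$ forces slowly varying functions to be nearly constant. The scalar form of (i) below is known as strong ergodicity [24].

**Lemma 5.2.** *Suppose that $\max\sigma(B)>\omega$ for some polynomial $q$.*

*(i) Let $U_n$ be bounded measurable maps from $E$ to finite-dimensional real Hilbert spaces, with $\mathcal D(U_n)\to0$. Then there are points $x_n$ such that $|U_n-U_n(x_n)|\to0$ in $\pi$-measure.*

*(ii) There is a bounded real function $\psi$ with the following property. Suppose that, along a subsequence, $\mathbb P(\mathcal A_n)\ge n^{-2}$ and $\sup_{\mathcal A_n}|\hat\pi_n(\psi)-\pi(\psi)|\to0$. Then $\mathbb E_{\mathcal A_n}\hat\pi_n(N_n)\to0$ for all nonrandom sets $N_n$ with $\pi(N_n)\to0$.*

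*Proof.* Choose a bounded $v$ with $\langle Bv,v\rangle_\pi>\omega\|v\|_\pi^2$. Put
$$\psi:=\operatorname{Re}(\bar v\,q(P)v)-\omega|v|^2,$$
so that $\pi(\psi)>0$.

Call a bounded sequence $y_n$ in $L^2(\pi)$ *slow* if $\mathcal D(y_n)\to0$. Its weak limit points are fixed by $P$ and are therefore constant. Hence $y_n-\pi(y_n)\to0$ weakly in $L^2(\pi)$.

Let $y_n$ be slow and centred. Then $y_nv\to0$ weakly. Replacing $y_n(X_j)$ by $y_n(X_0)$ shows that
$$\langle P^j(y_nv),y_nv\rangle_\pi=\pi(|y_n|^2\,\bar vP^jv)+o(1).$$
By (4.1),
$$\limsup_n\pi(|y_n|^2\psi)\le0. \tag{5.6}$$

(i) Suppose in addition that the $y_n$ are uniformly bounded. Then $|y_n|^2$ is slow, so $\pi(|y_n|^2\psi)=\|y_n\|_\pi^2\,\pi(\psi)+o(1)$. By (5.6), $\|y_n\|_\pi\to0$. It follows that for each $\eta>0$ there is $C_\eta$ with
$$\operatorname{Var}_\pi(y)\le\eta+C_\eta\mathcal D(y)\qquad\text{whenever }|y|\le1 .$$
Apply this to $y=e^{i\langle\zeta,U_n\rangle}$ and average over a standard Gaussian vector $\zeta$. We obtain
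$$1-\iint e^{-|U_n(x)-U_n(x')|^2/2}\,d\pi(x)\,d\pi(x')\le\eta+C_\eta\mathcal D(U_n).$$
Thus the double integral tends to one, and Fubini's theorem provides the points $x_n$.

(ii) Apply Lemma 5.1 with $\mathcal K=\mathbb C$, $\xi=1$ and $\epsilon=1/n$. This gives a slow sequence $w_n>0$ with
$$\pi(w_n^2h)=\mathbb E_{\mathcal A_n}\hat\pi_n(h)+\pi(h)/n$$
for all bounded $h$. Put $c_n:=\pi(w_n)$ and $y_n:=w_n-c_n$. Then $\|y_n\|_\pi^2=1-c_n^2+o(1)$, and
$$\pi(y_n^2\psi)=\pi(w_n^2\psi)-2c_n\pi(y_n\psi)-c_n^2\pi(\psi)=(1-c_n^2)\pi(\psi)+o(1).$$
So (5.6) again gives $\|y_n\|_\pi\to0$. Finally,
$$\mathbb E_{\mathcal A_n}\hat\pi_n(N_n)\le\pi(w_n^2\mathbf 1_{N_n})\le2c_n^2\pi(N_n)+2\|y_n\|_\pi^2\to0 .\qquad∎$$

### 5.3. Weakly null sequences

**Proposition 5.3.** *Almost surely, the following statements hold for all polynomials $q$ and along all subsequences.*

*(i) If $f_n\to0$ weakly, then*
$$\limsup_n\big(\operatorname{Re}\langle A_n[q]f_n,f_n\rangle_n-\omega(q)\|f_n\|_n^2\big)\le0 .$$

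*(ii) If $\max\sigma(\operatorname{Re}q(P))>\omega(q)$ and $\|f_n\|_n\to0$, then $f_n\to0$ in $\pi$-measure.*

*Proof.* By continuity in the coefficients, it suffices to treat countably many $q$, and hence one. Take $\psi$ from Lemma 5.2 if $\max\sigma(B)>\omega$, and $\psi=0$ otherwise. Fix $\eta>0$ and a dense sequence $(v_i)$ in $\mathscr H$.

(i) Let $\mathcal A_{n,r}$ be the event that $|\hat\pi_n(\psi)-\pi(\psi)|<1/r$ and that some $f\in\mathscr H$ satisfies
$$\|f\|_n<1,\qquad\max_{i\le r}|\Gamma_0(f,v_i)|<1/r,\qquad\operatorname{Re}\langle A_n[q]f,f\rangle_n>\omega+\eta. \tag{5.7}$$
We claim that, for some $r$, we have $\mathbb P(\mathcal A_{n,r})\le n^{-2}$ for all large $n$. Assertion (i) then follows from the Borel–Cantelli lemma and Birkhoff's theorem, after normalizing $f_n$ and letting $\eta\downarrow0$ along a sequence.

Suppose that the claim fails. Then there are $n=n_r\to\infty$ with $\mathbb P(\mathcal A_{n,r})>n^{-2}$. All limits below are taken as $r\to\infty$, and we suppress the index.

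*Step 1: localization.* The inequalities (5.7) are strict, so $f$ can be chosen among the $v_i$. Hence there is an event $\mathcal A\subset\mathcal A_{n,r}$ with $\mathbb P(\mathcal A)\ge n^{-2}$ on which we can choose $f$ measurably, with finitely many values. Set $f=0$ off $\mathcal A$.

Let $\mathcal K\subset\mathscr H$ be the span of the values of $\bar f$, and let $g(x)$ be the orthogonal projection of $\varphi(x)$ onto $\mathcal K$. With $\xi:=\sqrt\lambda\,\bar f$, we have $|\xi|\le1$, $|g|\le1$ and $g_\xi=\sqrt\lambda f$.

Apply Lemma 5.1 with $\epsilon:=\sqrt{\lambda\ell/n}$. By (3.1),
$$\ell/n\ll\epsilon\ll\lambda .$$
Put $G:=\lambda^{-1/2}ug$. Then (5.1) and (5.3) give
$$\|G\|_\pi^2\le\mathbb E_{\mathcal A}\|f\|_n^2+o(1)\le1+o(1),\qquad\langle BG,G\rangle_\pi\ge\omega+\eta-o(1). \tag{5.8}$$
If $B\le\omega$, this is already a contradiction. We may therefore assume that Lemma 5.2 applies.

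*Step 2: freezing the field $u$.* By (5.2), $\mathcal D(u/\sqrt\epsilon)\to0$. Lemma 5.2(i) provides a matrix $c\ge\sqrt\epsilon$ and a set $S$ with $\pi(S)\to1$ and $\sup_S\|u-c\|=o(\sqrt\epsilon)$. Together with Lemma 5.2(ii), this gives
$$\sup_{x\in S}\|u(x)c^{-1}-\mathrm{Id}\|\to0,\qquad\mathbb E_{\mathcal A}\hat\pi_n(S^c)\to0. \tag{5.9}$$

*Step 3: $G$ is weakly null.* Fix $v=v_i$. Let $h\in\mathcal K$ be a unit vector, and put $y:=c^{-1}h$ and $Y:=\langle y,\xi\rangle$. Note that $|y|\le\epsilon^{-1/2}$. By (5.9) and (5.1), uniformly in $h$,
$$\langle G,vh\rangle_\pi=\langle G,u\,\mathbf 1_Svy\rangle_\pi+o(1)=\mathbb E_{\mathcal A}\big[\bar Y\,\hat\pi_n(f\bar v\mathbf 1_S)\big]+O(\sqrt{\epsilon/\lambda})+o(1).$$
The same two facts give
$$\mathbb E_{\mathcal A}[|Y|^2\hat\pi_n(S)]\le\|u\mathbf 1_Sy\|_\pi^2\le1+o(1).$$
By the Cauchy–Schwarz inequality, with the convention $0/0=0$,
$$\Big|\int\bar vG\,d\pi\Big|^2\le2\,\mathbb E_{\mathcal A}\frac{|\hat\pi_n(f\bar v\mathbf 1_S)|^2}{\hat\pi_n(S)}+o(1).$$
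The quotient is at most $\|v\|_\infty^2$. For $r\ge i$ we also have
$$|\hat\pi_n(f\bar v\mathbf 1_S)|\le1/r+\|v\|_\infty\hat\pi_n(S^c)^{1/2}.$$
By (5.9), the quotient tends to zero in conditional probability. Hence $|\int\bar v_iG\,d\pi|\to0$ for every $i$, and (4.1) contradicts (5.8).

(ii) Repeat the argument with (5.7) replaced by
$$\|f\|_n<1/r,\qquad\pi(\min\{|f|^2,1\})>\eta .$$
The construction of Step 1 now gives $\|G\|_\pi\to0$, and Step 2 is unchanged. By (5.9), eventually $\|u(x')u(x)^{-1}\|\le2$ for all $x,x'\in S$.

For fixed $x\in S$, apply (5.1) to the function $x'\mapsto\mathbf 1_S(x')g(x)$. This gives
$$\mathbb E_{\mathcal A}\big[\hat\pi_n(S)|f(x)|^2\big]\le\frac1\lambda\int_S|u(x')g(x)|^2\,d\pi(x')\le4|G(x)|^2 .$$
Integrating over $S$ shows that $\mathbb E_{\mathcal A}[\hat\pi_n(S)\,\pi(|f|^2\mathbf 1_S)]\to0$. However, $\pi(|f|^2\mathbf 1_S)\ge\eta-\pi(S^c)$ on $\mathcal A$, and $\mathbb E_{\mathcal A}\hat\pi_n(S)\to1$. This is a contradiction. ∎

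## 6. Spectral convergence

Throughout this section, we fix a trajectory for which Section 4.4 and Proposition 5.3 apply.

### 6.1. Convergence in a half-plane

**Lemma 6.1.** *Let $(T_n,T)$ be either $(A_n[q],q(P))$ or $(\operatorname{Re}A_n[q],\operatorname{Re}q(P))$, and let $\mathbb H:=\{\operatorname{Re}w>\omega(q)\}$.*

*(i) Every compact subset of $\mathbb H\setminus\sigma(T)$ is eventually disjoint from $\sigma(T_n)$.*

*(ii) Let $D\subset\mathbb H$ be a closed disc or rectangle whose boundary misses $\sigma(T)$. Let $V_n$ and $V$ be the spectral subspaces of $T_n$ and $T$ for $D$. Then eventually $\dim V_n=\dim V$. Every subsequence has a further subsequence along which orthonormal bases of $V_n$ converge strongly to an orthonormal basis of $V$.*

*Proof.* We first establish a compactness property:

> (R) If $w_n\to w\in\mathbb H$, the sequence $f_n$ is bounded, and $(w_n-T_n)f_n$ converges strongly, then $f_n$ has a strongly convergent subsequence.

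Pass to a subsequence with weak limit $f$. Choose $f_n'\to f$ strongly and put $h_n:=f_n-f_n'$. Then $h_n\to0$ weakly, while $(w_n-T_n)h_n$ converges strongly by Lemma 4.1. Hence $\langle(w_n-T_n)h_n,h_n\rangle_n\to0$. Taking real parts and using Proposition 5.3(i), we obtain
$$(\operatorname{Re}w-\omega)\limsup\|h_n\|_n^2\le0,$$
which proves (R).

Suppose that unit vectors $f_n$ satisfy $\|(w_n-T_n)f_n\|_n\to0$ with $w_n\to w\in\mathbb H$. By (R), $w$ is an eigenvalue of $T$. Since $T_n$ has finite rank and $0\notin\mathbb H$, it follows that the resolvents $(w-T_n)^{-1}$ eventually exist and are uniformly bounded on compact subsets of $\mathbb H\setminus\sigma(T)$. This proves (i).

By (R), these resolvents map a sequence with strong limit $h$ to one with strong limit $(w-T)^{-1}h$. They are also equicontinuous in $w\in\partial D$. Integrating over $\partial D$, we see that the Riesz projections satisfy $\Pi_nh_n\to\Pi h$ strongly whenever $h_n\to h$ strongly. In particular, $\dim V_n\ge\dim V$ for large $n$.

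Choose orthonormal bases $e_{1,n},e_{2,n},\dots$ of $V_n$ in which $T_n$ is upper triangular, with diagonal entries $w_{i,n}\in D$. Then $(w_{i,n}-T_n)e_{i,n}$ is a combination of $e_{1,n},\dots,e_{i-1,n}$ with bounded coefficients. By (R) and induction, any fixed number of these basis vectors converge strongly along a subsequence. Their limits are orthonormal, and they lie in $V$ because $\Pi_ne_{i,n}=e_{i,n}$. There can be at most $\dim V$ of them, which proves (ii). ∎

### 6.2. Application: kernel-based extended dynamic mode decomposition

*Proof of Theorem 3.2.* By (4.2), the half-planes $\{\operatorname{Re}(\alpha z)>\omega(q_\alpha)\}$ cover $\mathbb C\setminus W(P)$. Since $A_n[q_\alpha]=\alpha A_n^{(1)}$, Lemma 6.1 gives the assertion on eigenvalues.

Let $(z_n,f_n)$ be normalized eigenpairs with $z_n\to z\notin W(P)$. By (R), a subsequence of $f_n$ converges strongly to a unit vector $f$ with $Pf=zf$. For a suitable $\alpha$,
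$$\langle\operatorname{Re}(\alpha P)f,f\rangle_\pi=\operatorname{Re}(\alpha z)>\omega(q_\alpha),$$
so Proposition 5.3(ii) applies. Choose $h_n\to f$ both strongly and in $L^2(\pi)$. Then $\|f_n-h_n\|_n\to0$, and therefore $f_n\to f$ in $\pi$-measure. ∎

### 6.3. The universal estimator

For a polynomial $q$, let $V_n[q]$ be the spectral subspace of $A_n[q]$ for $\{\operatorname{Re}w>1\}$. Let $M_n[q]$ be the orthogonal compression of $A_n^{(1)}$ to $V_n[q]$ with respect to (4.3). The eigenpairs of $M_n[q]$ are our candidates. It remains to decide from the data which polynomials to trust.

Let $\mu_{l,n}(q)$ be the $l$-th largest positive eigenvalue of $\operatorname{Re}A_n[q]$, or zero if there are fewer than $l$. Enumerate as $(q^i,l_i)_{i\ge1}$ all pairs consisting of a polynomial with Gaussian rational coefficients and a positive integer. Define
$$m_{i,n}:=\Big(\min\big\{1-\mu_{l_i,n}(q^i),\ \operatorname{dist}\big(1,\operatorname{Re}\sigma(A_n[q^i])\big)\big\}\Big)_+$$
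if $i\le n$ and $\deg q^i\le n$, and $m_{i,n}:=0$ otherwise. The score of the $i$-th pair at $z$ and the best score are
$$s_{i,n}(z):=2^{-i}\min\{m_{i,n},(\operatorname{Re}q^i(z)-1)_+\},\qquad s_n^*:=\max_is_{i,n}.$$
We turn the scores into weights by
$$\chi_{i,n}:=\frac{(2s_{i,n}-s_n^*)_+}{\sum_j(2s_{j,n}-s_n^*)_+},$$
again with $0/0=0$.

The estimator returns each eigenvalue $z$ of each $M_n[q^i]$ with weight $\chi_{i,n}(z)$ times its algebraic multiplicity, together with its eigenvectors. Candidates of weight zero are discarded. All computations take place in the span of $\varphi(X_1),\dots,\varphi(X_{2n})$.

*Proof of Theorem 3.1.*

*Step 1: the scores converge.* Let $\mu_l(q)$ be the $l$-th largest eigenvalue of $B$ above $\omega$, or $\omega$ if there are fewer than $l$. Then $\mu_l(q)\downarrow\omega(q)$ as $l\to\infty$.

We claim that $\mu_{l,n}(q)\to\mu_l(q)$. Lemma 6.1, applied to real parts, gives this except for the lower bound when $\mu_l=\omega>0$. In that case, for each $\beta<\omega$, density provides an $l$-dimensional subspace of $\mathscr H$ whose nonzero elements satisfy $\langle Bf,f\rangle_\pi>\beta\|f\|_\pi^2$. Lemma 4.1 and the min–max principle then give $\liminf\mu_{l,n}\ge\beta$.

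It follows that
$$m_{i,n}\to m_i:=\Big(\min\big\{1-\mu_{l_i}(q^i),\ \operatorname{dist}\big(1,\operatorname{Re}\sigma(q^i(P))\big)\big\}\Big)_+ .$$
Indeed, only spectral points with real part greater than $\mu_{l_i}(q^i)\ge\omega(q^i)$ affect the minimum in the limit, and these converge by Lemma 6.1. Thus $s_{i,n}$ converges, uniformly in $i$ and $z$, to
$$s_i(z):=2^{-i}\min\{m_i,(\operatorname{Re}q^i(z)-1)_+\}.$$
The function $s^*:=\max_is_i$ is continuous.

*Step 2: candidates with $m_i>0$ are correct.* Let $m_i>0$ and $q=q^i$. Then $\omega(q)<1$, and the line $\operatorname{Re}w=1$ misses $\sigma(q(P))$. The spectral subspace $V$ of $q(P)$ for $\{\operatorname{Re}w>1\}$ is finite-dimensional. By the holomorphic functional calculus, it is also the spectral subspace of $P$ for $\{\operatorname{Re}q>1\}$.

Apply Lemma 6.1 to a large rectangle with left edge on that line. Along any subsequence on which the bases converge, Lemma 4.1 shows that the matrices of $M_n[q]$ converge to the matrix of $P|_V$. Hence the eigenvalues of $M_n[q]$ converge, with multiplicities, to the eigenvalues of $P$ in $\{\operatorname{Re}q>1\}$.

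Normalized eigenvectors have subsequences that converge strongly to eigenfunctions of $P$. They also converge in $\pi$-measure, as in Section 6.2.

*Step 3: $s^*>0$ on $\Omega(P)$.* Let $z\in\Omega(P)$. By Runge's theorem there is a polynomial $p$ with $p(z)=1$ and $|p|<1$ on $\sigma_{\rm ess}(P)$. The spectral radius formula in the Calkin algebra shows that the essential norm of $p(P)^N$ tends to zero. For large $N$, the polynomial $q=2p^N$ therefore satisfies $\omega(q)<1/2$ and $q(z)=2$. If $L^2(\pi)$ is finite-dimensional, take $q=2$.

Perturb $q$ slightly to have Gaussian rational coefficients. Only finitely many spectral points of $q(P)$ have real part greater than $3/4$. Adding a small rational constant therefore moves the spectrum off the line $\operatorname{Re}w=1$. Finally, choose $l$ with $\mu_l(q)<1$. The pair $(q,l)$ has a positive limiting score at $z$.

*Step 4: combining the candidates.* Let $K\subset\Omega(P)$ be compact. Then $\min_Ks^*>0$. Since $s_{i,n}\le2^{-i}$, for large $n$ only indices from a fixed finite set have nonzero weight on $K$, and all of these satisfy $m_i>0$.

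On $K$, their weights converge uniformly to continuous functions $\chi_i$. These satisfy $\sum_i\chi_i=1$, and $\chi_i(z)=0$ unless $\operatorname{Re}q^i(z)>1$.

By Step 2, eventually no output lies in $K$ if $K\cap\sigma(P)=\emptyset$. If $K$ is a disc that meets $\sigma(P)$ only in its centre $z$, its total weight tends to $\sum_i\chi_i(z)=1$ times the multiplicity of $z$. Consistency of the eigenfunctions follows from Step 2 after passing to a subsequence with constant $i$. ∎

## 7. Convergence rates

*Proof of Theorem 3.4(i).* Set
$$L:=\Big\lceil\frac{\log n}{2\log(1/a)}\Big\rceil,\qquad\tau_n:=n^{-1/2}e^{\sqrt{\log n}} .$$
In this section, adjoints on $\mathscr H$ refer to its original inner product. Let the columns of $U_1$ and $U_2$ be the left and right singular vectors of $\widehat C_L$ with singular value greater than $\tau_n$. The estimator returns the roots of
$$\det U_1^*(\widehat C_{L+1}-w\widehat C_L)U_2=0. \tag{7.1}$$

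*Step 1: sampling error.* Let $\iota:\mathscr H\to L^2(\pi)$ be the inclusion, so that $\mathbb E\widehat C_j=\iota^*P^j\iota$. Since $r_{\rm ess}(P)<1$ and the chain is ergodic, $\mathrm{Id}-P$ is invertible on centred functions. The sums $\sum_{t<m}P^t$ are therefore uniformly bounded on them.

For $t\ge j$, the covariance of two summands of $\widehat C_j$ at distance $t$ has the form $\langle P^{t-j}G,G'\rangle_\pi$, where $G$ and $G'$ are centred and have norm at most one. Summation by parts gives
$$\mathbb E\|\widehat C_j-\iota^*P^j\iota\|_2^2\le C(j+1)/n .$$

*Step 2: reduction to finite dimension.* Let $\Pi$ be the Riesz projection of $P$ for $\{|z|>a\}$, with range $V$, and let $M:=P|_V$. Any spectral points on $|z|=a$ are poles of the resolvent, so $\|P^j(\mathrm{Id}-\Pi)\|\le Cj^Ca^j$ for $j\ge1$. With probability tending to one,
$$\|\widehat C_j-\iota^*M^j\Pi\iota\|\le\epsilon_n:=n^{-1/2}(\log n)^{C'}\qquad(j=L,L+1).$$

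By density of $\mathscr H$, the map $\Pi\iota$ is onto $V$ and $\iota^*$ is injective. Thus $\iota^*M^L\Pi\iota$ has exactly $\dim V$ nonzero singular values. They are at least $c/\|M^{-L}\|$, which exceeds $n^{-1/2+c'}$ for some $c'>0$ and all large $n$. Hence the threshold $\tau_n$ retains exactly $\dim V$ singular values.

By Wedin's perturbation theorem [27], the ranges of $U_1$ and $U_2$ are within $O(\epsilon_n\|M^{-L}\|)=o(1)$ of the fixed spaces $\iota^*V$ and $(\ker\Pi\iota)^\perp$. So $U_1^*\iota^*|_V$ and $\Pi\iota U_2$ have uniformly bounded inverses. Equation (7.1) is therefore equivalent to
$$\det\big(M-w+M^{-L}(E_1-wE_0)\big)=0,\qquad\|E_0\|+\|E_1\|=O(\epsilon_n).$$
Its roots converge to the eigenvalues of $M$, with multiplicities.

*Step 3: the error at one eigenvalue.* Let a root $w$ converge to $z$, and let $v$ be a corresponding unit null vector. Let $\Pi_z$ be the Riesz projection of $M$ at $z$. Since $(M-w)v\to0$, we have $\|\Pi_zv\|\to1$. Applying $\Pi_z$ to the equation for $v$ gives
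$$c\,|w-z|^{d(z)}\le\|(M-w)\Pi_zv\|\le C\epsilon_n\|M^{-L}\Pi_z\|\le C\epsilon_nL^{d(z)-1}|z|^{-L}.$$
As $n^{-1/2}|z|^{-L}=O(n^{-\gamma_a(z)})$, the assertion follows. ∎

## 8. Lower bounds

All uncountable Polish spaces are Borel isomorphic, so we may choose the state space in each construction.

### 8.1. Pollution cannot be avoided

*Proof of Theorem 3.3.* Take $E=[1,\infty)$. Given $\pi$ and a $\pi$-preserving Markov kernel $Q$, consider
$$Pf=(1-a)\pi(f)+aQf. \tag{8.1}$$
This chain restarts from $\pi$ with probability $1-a$ at each step, so it is uniformly ergodic. On centred functions, $P=aQ$.

(i) Choose $z_r$ with $0<|z_r|<a$ that accumulate at every point of the closed disc. We construct $\pi$ and $Q$ inductively. At the start of stage $r$, a mass $m_r>0$ is spread uniformly over $I_r:=[r,r+1)$, with $m_1=1$. The remaining mass sits on finitely many points of $[1,r)$, on which $Q$ is a measure-preserving permutation.

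*A true eigenvalue.* Divide $I_r$ into $m$ equal intervals indexed by $\mathbb Z_m$. Let $Q$ shift the index by $j$ with probability $\beta_j$ and then draw a uniform point in the new interval. For large $m$ we can arrange that $\sum_j\beta_j\zeta^j=z_r/a$, where $\zeta$ is a primitive $m$-th root of unity.

The operator (8.1) is then normal, has finite rank and has the eigenvalue $z_r$. By hypothesis, there is $n=n_r>n_{r-1}$ with
$$\mathbb P\big(\operatorname{dist}(z_r,\widehat\Sigma_n)<1/r\big)>1-2^{-r}. \tag{8.2}$$

*An imitation by a permutation.* Draw $N$ independent stationary $Q$-paths in $I_r$, each consisting of $N$ points. Almost surely all points are distinct. Close each path into a cycle. On $I_r$, replace $Q$ by the resulting permutation and spread the mass $m_r$ uniformly over the $N^2$ points.

Each restart in $I_r$ now selects a uniform cycle and a uniform position on it. Except with probability $2n^2/N$, no cycle is selected twice and no closing edge is used in $n$ steps. Given such selections, and averaged over the random paths, the excursions in $I_r$ are independent stationary paths of the old kernel.

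The averaged law of the data is therefore within $2n^2/N$ of the old law in total variation. For sufficiently large $N\ge r$, some realization of the paths still satisfies (8.2). Fix it.

*The next stage.* Choose $0<m_{r+1}<\min\{m_r,2^{-r}/n_r\}$ and move this mass, evenly, from the $N^2$ points to $I_{r+1}$.

In the limit, $Q$ is a measure-preserving permutation of a countable set, with unbounded cycle lengths. It is unitary and its spectrum is the unit circle, so $P$ is normal with the stated spectrum.

The changes made after fixing the paths of stage $r$ affect only the mass $m_{r+1}$. Coupling the restarts shows that the event in (8.2) has probability at least $1-2^{1-r}$ for the final chain. The Borel–Cantelli lemma completes the proof.

(ii) Take real $z_r$ that accumulate at every point of $[-a,a]$, and take $m=2$, so that $Q$ is reversible. In the imitation step, use $N$ paths of two points each.

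A sample of $n$ independent pairs involves at most $2n$ draws from $\pi$. Unless two draws select the same two-cycle, the averaged law of the sample is unchanged, because the law of each path is symmetric. The exceptional probability is again at most $2n^2/N$.

We proceed as before, with $m_{r+1}<2^{-r-1}/n_r$. The final $Q$ is an involution, so $P$ is self-adjoint with spectrum $\{1,a,-a\}$. ∎

### 8.2. Optimality of the exponent

*Proof of Theorem 3.4(ii).* We construct a chain with a noisy memory whose deep entries cannot be decoded from $n$ observations.

*Step 1: the chain.* The state is a sequence of signs $(s_0,s_1,\dots)$. A *$c$-copy* of a sign $s$ is a sign with conditional mean $cs$, generated with independent noise. A *fresh* sign is uniform and independent of everything else.

Fix $z_0\in I$ and $b\in(0,1)$ with $[z_0-2b,z_0+2b]\subset I$. Put $b_0:=1-b$ and $b_j:=b/(j(j+1))$ for $j\ge1$. Let $\theta=(\theta_j)_{j\ge1}$ be a sequence of signs. At each step, draw $J$ with law $(b_j)$ and update the state as follows.

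- If $J=0$, the new $s_0$ is a $z_0$-copy of $s_0$, and the new $s_1$ is fresh.
- If $J=j\ge1$, the new $s_0$ is an $a\theta_j$-copy of $s_j$, the new $s_1$ is an $a$-copy of $s_0$, and the new $s_{j+1}$ is fresh.
- For every $i\ge1$ with $i\ne J$, the new $s_{i+1}$ is an $a$-copy of $s_i$.

Each old sign is used exactly once, so the uniform product measure is invariant.

Given $J$, the transition operator sends each monomial in the signs either to zero or to a multiple of a monomial, and distinct monomials have orthogonal images. The factor has modulus at most $a$, except for the monomials $1$ and $s_0$. For $s_0$ it has modulus at most $z_0$.

Hence $P$ has norm at most $z_0$ on centred functions, so the chain is ergodic. Moreover,
$$N:=P(\mathrm{Id}-1\otimes1-s_0\otimes s_0)$$
has norm at most $a$, so $r_{\rm ess}(P)\le a$.

*Step 2: the eigenvalue.* We have
$$Ps_0=b_0z_0s_0+a\sum_{j\ge1}b_j\theta_js_j,\qquad Ps_1=abs_0,\qquad Ps_{j+1}=a(1-b_j)s_j\quad(j\ge1).$$
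On centred functions, $P=N+(Ps_0)\otimes s_0$. By the Weinstein–Aronszajn formula [13, §IV.6], its eigenvalues in $\{|w|>a\}$ are, with multiplicities, the zeros of
$$F_\theta(w):=w\big(1-\langle(w-N)^{-1}Ps_0,s_0\rangle_\pi\big)=w-b_0z_0-\sum_{j\ge1}c_j\theta_j(a/w)^j .$$
Here $c_j:=ab\,b_j\prod_{1\le i<j}(1-b_i)$, which is of order $j^{-2}$.

On $\{|w|>a\}$ we have $|F_\theta(w)-(w-z_0)|<2b$. By Rouché's theorem, there is exactly one zero $z_\theta$ in this region. It is simple, real and within $2b$ of $z_0$.

On $[z_0-2b,z_0+2b]$ we have $|F_\theta'|\le C$ uniformly in $\theta$. If $\theta$ and $\theta'$ differ only at the index $L$, then $|F_{\theta'}(z_\theta)|=2c_L(a/z_\theta)^L$, and likewise with the roles exchanged. Consequently,
$$|z_\theta-z_{\theta'}|\ge\delta_L(\theta)+\delta_L(\theta'),\qquad\delta_L(\theta):=C^{-1}c_L(a/z_\theta)^L. \tag{8.3}$$

*Step 3: relabelling.* Let $N_j:=2^{2^j}$. For each $j\ge0$, choose a map $\kappa_j:\{1,\dots,N_j\}\to\{\pm1\}$ with two fibres of equal size. At every time, replace $s_j$ by an independently drawn uniform element of $\kappa_j^{-1}(s_j)$.

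The labels determine the signs, so they form a stationary Markov chain on $E=\prod_j\{1,\dots,N_j\}$. Its operator is unitarily equivalent to $P\oplus0$. This is the chain that we observe. We place independent uniform priors on all $\theta_j$ and $\kappa_j$.

*Step 4: indistinguishability.* Set
$$m:=\lceil\sqrt{\log n}\,\rceil,\qquad L:=2m+\Big\lceil\frac{\log n}{2\log(1/a)}\Big\rceil .$$
Given all signs, the $n$ labels in coordinate $j$ are distinct except with probability $n^2/N_j$. If they are distinct, averaging over $\kappa_j$ makes them a uniform sequence of distinct labels, whatever the signs are.

Since $n^2\sum_{j>m}N_j^{-1}\to0$, the data, averaged over $\kappa$, are within $o(1)$ in total variation of a randomization of the following record: the values of $s_0,\dots,s_m$ at times $1,\dots,n$, together with the intervening draws of $J$. The randomization does not depend on $\theta$.

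Condition on the past of this record and on the next draw of $J$. The new recorded signs are independent. Each is fresh or a copy of a known sign, except for the new $s_0$ when $J=j>m$.

In that case, trace $s_j$ backwards through its successive copies. Either it originates from an unrecorded uniform sign, or it passed through position $m$ at a recorded time. It has not influenced the record since, because each sign is used only once. The conditional mean of the new $s_0$ is therefore either $0$ or $\theta_ja^{j-m+1}$ times a known sign.

Changing $\theta_L$ thus contributes $O(a^{2(L-m)})$ per step to the relative entropy of the record. The total is
$$O(na^{2(L-m)})=O(a^{2m})=o(1).$$
By Pinsker's inequality, the averaged laws of the data for $\theta$ and $\theta'$ are $o(1)$ apart in total variation, uniformly in $\theta$.

*Step 5: conclusion.* By (8.3), the events $|\hat z_n-z_\theta|<\delta_L(\theta)$ and $|\hat z_n-z_{\theta'}|<\delta_L(\theta')$ are disjoint. Hence, under the prior,
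$$\mathbb P\big(|\hat z_n-z_\theta|\ge\delta_L(\theta)\big)\ge\tfrac12-o(1).$$
The reverse Fatou lemma yields one fixed pair $(\theta,\kappa)$ for which the upper limit of this probability is at least $1/2$. For that pair, $\delta_L(\theta)=n^{-\gamma_a(z_\theta)+o(1)}$, which proves the assertion. ∎

## 9. Outlook

Ergodicity alone suffices to learn the eigenvalues of a transition operator that are not enclosed by its essential spectrum. Kernel EDMD achieves this outside $W(P)$, and longer time lags extend it to all of $\Omega(P)$. Three questions remain.

1. The estimator of Theorem 3.4 needs the bound $a$, whereas that of Theorem 3.1 needs no such input but comes without a rate. We have not constructed an estimator with both properties.
2. The number $2\gamma_a(z)$ is the harmonic measure of the unit circle in the annulus $a<|w|<1$, seen from $z$. It would be interesting to know whether harmonic measure gives the optimal rate for other shapes of the essential spectrum.
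3. For aperiodic invertible deterministic dynamics, the essential spectrum is the unit circle, and our results say nothing about its interior. Theorem 3.3 shows that a general treatment of such holes requires further assumptions.
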